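# Sorted Gromov Wasserstein: a cubic cost update and a conditional trichotomy of loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract**
The standard solvers for the Gromov Wasserstein distance (GW) between two $N$-point spaces repeatedly multiply a 4D loss tensor by a transport plan. Outside the decomposable losses, this product is usually taken to cost $N^4$ operations, and is approximated by sampling. We show that $N^3$ operations suffice, up to a polynomial in the number of bits of precision, for every bounded loss given by a finite formula in arithmetic operations, exponentials, logarithms and case distinctions. This general statement concerns circuits that receive each distance in a preprocessed form. For the absolute and Huber losses, it is an exact $O(N^3)$ algorithm with $O(N^2)$ memory. We then classify all these losses: the exponent of the product is $2$, the matrix multiplication exponent $\omega$, or $3$. The lower bound $3$ is conditional on the circuit hardness of counting four-term arithmetic progressions. A convex loss outside this class does need $N^{4-o(1)}$ time under the Strong Exponential Time Hypothesis. Finally, for translation-invariant losses of negative type, such as $|x-y|^p$ with $p\le2$, we estimate the whole product with relative error $\delta$ and additive error $2^{-n}$ in $\tilde O(nN^2/\delta^2)$ operations and random draws.

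**Keywords** Optimal transport · Gromov Wasserstein · Loss functions · Fine-grained complexity

## 1 Introduction

Optimal Transport (OT) compares two distributions through the cheapest way of moving one onto the other. When they live in unrelated spaces, the Gromov Wasserstein distance (Mémoli, 2011) instead looks for the transport plan that least distorts pairwise distances. The distortion is measured by a loss function, and the choice of this loss matters. In the graph classification task of Kerdoncuff et al. (2021), the absolute loss is more accurate than the square loss.

This choice also has a computational price. Each iteration of the usual solvers forms a cost matrix by multiplying a tensor with $N^4$ entries by the current plan. Peyré et al. (2016) reduced this to matrix products for losses that decompose like the square loss. For other losses, the absolute loss included, the complexity reported in the literature is $O(N^4)$. This figure motivates both Sampled Gromov Wasserstein (Kerdoncuff et al., 2021) and importance sparsification (Li et al., 2023), which give up exactness to avoid it.

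In this paper, we ask what each loss really costs. We obtain four answers.

1. **Closed-form losses are at most cubic.** The method, *Sorted Gromov Wasserstein*, is elementary and exact for the absolute and Huber losses. It extends to any bounded closed-form loss, at any precision, once each distance has been preprocessed separately.
2. **Only three exponents occur.** A closed-form loss is either approximately decomposable or able to simulate equality tests between distances. In the first case its exponent is $2$ or $\omega$. In the second case it is $3$, unless subquadratic circuits count four-term arithmetic progressions for infinitely many input sizes. For the usual non-smooth losses, the reduction already applies to evaluating the GW objective on Euclidean distance matrices, to inverse polynomial precision.
3. **Convexity does not suffice.** One convex, twice differentiable loss needs $N^{4-o(1)}$ time at high precision, under the Strong Exponential Time Hypothesis.
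4. **Relative error is almost quadratic.** For translation-invariant losses of negative type, a sketch estimates every entry of the cost matrix to relative accuracy, up to an exponentially small additive term. Averaging a few sampled matrices cannot do this.

The rest of the article proceeds as follows. Sect. 2 gives the notation and the model of computation. Sect. 3 reviews earlier approaches and the tools that we borrow. Sect. 4 presents the algorithms and theorems. The longer proofs are in Appendix A.

## 2 Background on GW

**Gromov Wasserstein distance** Let $A$ and $B$ be the $N\times N$ distance matrices of two spaces, scaled to have entries in $[0,1]$. Let $\mathcal L:[0,1]^2\to[0,1]$ be a loss, and $\Pi_{ab}$ the set of transport plans with marginals $a$ and $b$. GW minimizes $\mathcal E(T)$ over $\Pi_{ab}$, where

$$\Lambda_{jl}=\sum_{i,k=1}^N\mathcal L(A_{ij},B_{kl})\,T_{ik},\qquad \mathcal E(T)=\langle\Lambda,T\rangle. \tag{1}$$

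We call the computation of $\Lambda=\Lambda(A,B,T)$ the *cost update*. Unless stated otherwise, $A$ and $B$ are arbitrary matrices with entries in $[0,1]$, and $T\ge0$ has total mass at most 1. Symmetric matrices are no easier: put $A$ and $B$ in the off-diagonal blocks of symmetric matrices of size $2N$, and $T$ in the first diagonal block.

**Exponent of a loss** Let $\mathbb D_n=\{0,2^{-n},2\cdot2^{-n},\dots,1\}$. The *exponent* $\kappa(\mathcal L)$ is the infimum of the numbers $\kappa$ for which some polynomial $q$ has the following property. For all $N$ and $n\ge\log_2N$, a Boolean circuit of size $N^\kappa q(n)$, inputs and outputs included, computes every $\Lambda_{jl}$ within $2^{-n}$ whenever $A,B,T$ have entries in $\mathbb D_n$.

The circuit receives $T$ and a $q(n)$-bit encoding of each entry of $A$ and $B$. The encoding may be any fixed function of that entry alone, with one function per matrix. This convention separates the cost of the product from that of evaluating scalar functions. In a solver, the encodings are computed once.

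We write $\omega<2.38$ for the circuit exponent of multiplying two $0/1$ matrices over the integers.

**Hardness assumptions** Our lower bounds are unconditional reductions from three problems.

- *Four-term progressions.* Given $\mathcal S\subseteq\{0,\dots,m-1\}$, count the pairs $(x,d)\in\mathbb Z^2$ with $x,x+d,x+2d,x+3d\in\mathcal S$. Dudek et al. (2026) propose the hypothesis that even detecting a nontrivial progression takes time $m^{2-o(1)}$. By its *circuit version* we mean that, for every $\delta>0$ and all large $m$, counting needs circuits of size at least $m^{2-\delta}$.
- *Hypercliques.* Finding a 4-clique in a 3-uniform hypergraph on $v$ vertices is conjectured to take time $v^{4-o(1)}$ (Lincoln et al., 2018).
- *Orthogonal vectors.* Finding an orthogonal pair between two lists of $m$ vectors of $\{0,1\}^d$ in time $m^{2-\delta}\mathrm{poly}(d)$ would refute the Strong Exponential Time Hypothesis (SETH) (Williams, 2005).

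## 3 Approaches to the cost update

**Decomposable losses** If $\mathcal L(x,y)=f_1(x)+f_2(y)-h_1(x)h_2(y)$, then (1) reduces to matrix products (Peyré et al., 2016). For the square loss, further gains come from low-rank plans and costs (Scetbon et al., 2022) or from distances of negative type (Houry et al., 2026).

**Sampling** SaGroW (Kerdoncuff et al., 2021) draws $M$ pairs $(i,k)$ from $T$ and averages the corresponding slices of the tensor, in time $O(MN^2)$. Li et al. (2023) restrict the plan to a sampled support. Both accept any loss, and both have additive errors that decay polynomially with the sample size.

**Fast summation** One-dimensional kernel sums can be accelerated by local polynomial expansions, as in the fast multipole method (Greengard & Rokhlin, 1987). Our cubic algorithm views (1) as $N^2$ such sums. When $T$ is a permutation, (1) is a generalized matrix product, like the dominance product of Matoušek (1991). For these products, Labib et al. (2019) show that a broad class of piecewise polynomial functions is equivalent to the equality test. Their theorem is the closest precedent for our classification, which treats dense plans and transcendental losses through their numerical rank.

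**Sketching** Stable laws give sketches for $\ell_p$ distances (Indyk, 2006), and Pettie and Wang (2025) extend the method to Lévy processes. We use their identity. Our contribution there is that all $N^2$ entries of $\Lambda$, each a sum of $N^2$ terms, can be sketched together in time $O(N^2)$.

## 4 The cost of a loss

### 4.1 Sorted Gromov Wasserstein (SoGroW)

Suppose first that the loss is piecewise polynomial in its first argument:

$$\mathcal L(x,y)=\sum_{s=1}^{J}\mathbf 1[x\le\theta_s(y)]\sum_{r=0}^{D-1}c_{sr}(y)\,x^r. \tag{2}$$

The thresholds $\theta_s$ and coefficients $c_{sr}$ are arbitrary functions. For example, $|x-y|=(x-y)\mathbf 1[x\le1]+2(y-x)\mathbf 1[x\le y]$. The Huber loss and the truncated square loss also have this form, with constant $J$ and $D$.

Once the column $A_{\cdot j}$ is sorted, each sum over $i$ in (1) is a combination of prefix sums. These prefix sums do not depend on $l$, which saves a factor $N$.

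**Algorithm 1** SoGroW cost update

```
Require: A, T, thresholds θ_s(B_kl), coefficients c_sr(B_kl)
1: sort the J·N² thresholds
2: for j = 1 to N do
3:    order the indices i_1, ..., i_N by increasing A_ij
4:    W_r(m,k) = Σ_{t ≤ m} (A_{i_t j})^r · T_{i_t k}     for all r, m, k
5:    by merging, m_s(k,l) = #{i : A_ij ≤ θ_s(B_kl)}     for all s, k, l
6:    Λ_jl = Σ_{k,s,r} c_sr(B_kl) · W_r(m_s(k,l), k)     for all l
7: end for
8: return Λ
```

**Proposition 1** *For a loss of the form (2), Algorithm 1 returns $\Lambda$ exactly. It uses $O(JDN^3+JN^2\log(JN))$ arithmetic operations and comparisons, and $O(JDN^2)$ memory.*

*Proof* Substituting (2) into (1) and summing over $i$ first gives line 6. For each $j$, line 4 costs $O(DN^2)$, line 5 costs $O(JN^2)$ and line 6 costs $O(JDN^2)$. The tables are discarded before the next $j$. □

An iteration of the entropic solver with the absolute loss thus costs $O(N^3)$, plus the unchanged Sinkhorn step.

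For $|x-y|^p$ with rational $p>0$, split the values of $x$ by the sign and the dyadic scale of $x-y$. On each piece, the binomial series around the midpoint converges geometrically. This gives (2) within $2^{-n}$ with $J,D=O(n)$, and so an algorithm running in time $N^3\mathrm{poly}(n)$.

### 4.2 Complexity analysis

The last argument uses only the following property.

**Definition 1** A loss is *tame* if there is a polynomial $q$ such that, for all $n$ and $y\in\mathbb D_n$, the grid $\mathbb D_n$ splits into at most $q(n)$ intervals, on each of which $\mathcal L(\cdot,y)$ is within $2^{-n}$ of a polynomial of degree less than $q(n)$.

A loss is *closed-form* if a finite program without loops computes it on all of $[0,1]^2$, from $x$, $y$ and real constants, using $+,-,\times,\div,\exp,\log$ and branching on signs. This covers real powers, absolute values, minima, maxima and discontinuous losses.

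**Proposition 2** *Every closed-form loss $\mathcal L:[0,1]^2\to[0,1]$ is tame.*

Two properties determine the exponent. A loss is *additive* if $\mathcal L(x,y)=f(x)+g(y)$ at all dyadic points. Next, let $\mathrm{rk}(n)$ be the least rank of a real matrix that is entrywise within $2^{-n}$ of $(\mathcal L(x,y))_{x,y\in\mathbb D_n}$. The loss has *low rank* if $\mathrm{rk}(n)$ is bounded by a polynomial in $n$.

**Theorem 1** *Every tame loss, and so every closed-form loss, satisfies $\kappa(\mathcal L)\le3$. Moreover:*

*(i) If $\mathcal L$ is additive, then $\kappa(\mathcal L)=2$.*

*(ii) If $\mathcal L$ has low rank and is not additive, then $\kappa(\mathcal L)=\omega$.*

*(iii) If $\mathcal L$ does not have low rank and $\kappa(\mathcal L)<3$, then, for some $\delta>0$ and infinitely many $m$, circuits of size $m^{2-\delta}$ count four-term progressions. Under the circuit version of the progression hypothesis, a tame loss without low rank therefore has $\kappa(\mathcal L)=3$.*

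*Proof* Proposition 2 and Theorem 1 are proved in Appendix A.1. The main step is Lemma 1, which shows that short linear combinations of values of a tame loss of high rank test equality between many symbols. Lemma 2 then counts progressions with these tests. □

Under the hypothesis, approximate decomposition is thus the only way for a tame loss to be subcubic. Case (ii) contains the even powers of $x-y$ and, by Taylor expansion, the loss $1-e^{-(x-y)^2}$.

Tameness cannot be replaced by convexity and two derivatives.

**Proposition 3** *There is a convex $C^2$ function $\varphi$, computable exactly in polynomial time at dyadic points, with the following property. Under SETH, for every $\delta>0$, no algorithm computes the cost update of $\varphi(x-y)$ on $n$-bit inputs within $2^{-n}$ in time $N^{4-\delta}\mathrm{poly}(n)$.*

The proof is in Appendix A.3.

### 4.3 Particular case: the usual non-smooth losses

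For the losses used in practice, the lower bound needs neither circuits nor arbitrary matrices. Call $\mathcal L(x,y)=\varphi(x-y)$ *singular of order $p>0$* if there are a dyadic $t_0\in[0,1)$ and $C^\infty$ functions $\psi,g_+,g_-$ such that, for small $|t|$,

$$\varphi(t_0+t)=\psi(t)+|t|^p\,g_{\operatorname{sign}t}(t), \tag{3}$$

and the function $\chi(t)=|t|^pg_{\operatorname{sign}t}(0)$ is not a polynomial. Examples are $|x-y|^p$ when $p$ is not an even integer, $1-e^{-|x-y|}$, and the Huber loss with a dyadic threshold in $(0,1)$.

**Theorem 2** *Let $\mathcal L$ be singular of order $p$, and let $\kappa\ge2$. Suppose that an algorithm computes the single number $\mathcal E(T)$ within $N^{-13p-9}$ in time $O(N^\kappa)$ whenever $A$ and $B$ are Euclidean distance matrices (in any dimension), $T$ is a plan with uniform marginals, and all entries have $O(\log N)$ bits. Then four-term progressions can be counted in time $\tilde O(m^{(\kappa+1)/2})$, and 4-cliques in 3-uniform hypergraphs in time $\tilde O(v^{3\kappa/2})$.*

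*Proof* See Appendix A.2. □

The exponent of Algorithm 1 is therefore optimal for the absolute loss under the progression hypothesis. The hyperclique hypothesis gives $\kappa\ge8/3>\omega$, which already separates the absolute loss from the square loss.

### 4.4 A sketching-based variant

These lower bounds concern high precision. At moderate precision, sampling is fast, but it misses the small entries of $\Lambda$, which are those of the well-matched pairs.

For an example, let $N$ be even and let all off-diagonal entries of $A$ equal $1/2$. Obtain $B$ by raising to 1 the entries of a perfect matching. With the absolute loss and $T=I/N$, we have $\Lambda_{jj}=1/(2N)$ for all $j$. Each pair in the support of $T$ contributes to only one of these entries. An average over fewer than $N$ sampled pairs thus estimates some of them by zero.

Let now $\mathcal L(x,y)=\varphi(x-y)$, with $\varphi$ of *negative type*: $e^{-\tau\varphi}$ is a characteristic function for every $\tau\ge0$. Stable laws give $|t|^p$ for $0<p\le2$. Compound Poisson laws give $1-e^{-|t|}$ and $1-e^{-t^2}$.

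Draw independent variables $Z_{ik}$ with characteristic functions $e^{-\tau T_{ik}\varphi}$, and set

$$u=A^{\mathrm T}(Z\mathbf 1),\qquad v=B^{\mathrm T}(Z^{\mathrm T}\mathbf 1).$$

This takes $O(N^2)$ operations and draws. Since $u_j-v_l=\sum_{i,k}Z_{ik}(A_{ij}-B_{kl})$, independence gives

$$\mathbb E\cos(u_j-v_l)=e^{-\tau\Lambda_{jl}}. \tag{4}$$

**Theorem 3** *Let $\mathcal L(x,y)=\varphi(x-y)$ take values in $[0,1]$, with $\varphi$ of negative type. Let $\delta,\xi\in(0,1)$ and $n\ge1$. With $O(nN^2\delta^{-2}\log(2nN/\xi))$ real operations and random draws, one can compute $\widehat\Lambda$ such that, with probability at least $1-\xi$,*

$$|\widehat\Lambda_{jl}-\Lambda_{jl}|\le\delta\Lambda_{jl}+2^{-n}\quad\text{for all }j,l.$$

*In particular, $\langle\widehat\Lambda,T\rangle$ is then within $\delta\,\mathcal E(T)+2^{-n}$ of $\mathcal E(T)$.*

*Proof* For each $s=0,\dots,n$, take $\tau=2^s$ and average $\cos(u_j-v_l)$ over $\lceil800\delta^{-2}\log(2(n+1)N^2/\xi)\rceil$ independent sketches. By Hoeffding's inequality, with probability at least $1-\xi$ all these averages are within $\delta/20$ of their means (4).

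Fix $(j,l)$, call its averages $K_s$, and put $x_s=2^s\Lambda_{jl}$. If every $K_s$ exceeds $1/2$, return 0. In that case $e^{-x_n}\ge0.45$, so $\Lambda_{jl}\le2^{-n}$.

Otherwise, return $-2^{-s}\log K_s$ for the first $s$ with $K_s\le1/2$. Then $e^{-x_s}\le0.55$, so $x_s\ge1/2$. Also $e^{-x_s}\ge0.2$, because either $s=0$ and $x_0\le1$, or $e^{-x_{s-1}}\ge0.45$. Hence $|\log K_s+x_s|\le(\delta/20)/0.15\le\delta x_s$. □

**Table 1** Cost of one update as a function of $N$, up to $N^{o(1)}$ and polynomial factors in the number of bits

| Loss | Accuracy | Upper bound | Matching lower bound from |
|---|---|---|---|
| Additive | $2^{-n}$ | $N^2$ | Output size |
| Low rank, not additive | $2^{-n}$ | $N^\omega$ | Matrix multiplication |
| Any other tame loss | $2^{-n}$ | $N^3$ | Progression hypothesis (circuits) |
| Loss of Proposition 3 | $2^{-n}$ | $N^4$ | SETH |
| Negative type | Relative $\delta$, plus $2^{-n}$ | $N^2/\delta^2$ | Output size, for fixed $\delta$ |

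## 5 Conclusion

After entrywise preprocessing, the quartic cost of a GW iteration disappears for every bounded closed-form loss. Under the circuit version of the progression hypothesis, such a loss has exponent $2$, $\omega$ or $3$, and its numerical rank decides whether it is cubic. For the absolute loss, one can choose between an exact cubic update and an almost quadratic update with relative error. These results concern one iteration, and do not address the number of iterations or global optimality. We have not measured running times. The exponent for point clouds in a fixed dimension remains open.

## Appendix A: The cost of a loss

### A.1: Detailed derivations for the classification

#### Goal and context

We prove Proposition 2 and Theorem 1. The cubic lower bounds go through one counting problem. Given matrices $P,Q$ of *colors* and $0/1$ matrices $U,V$, all of the same size, let

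$$\mathrm{Eq}(P,Q,U,V)=\sum_{i,j,k,l}U_{ik}V_{jl}\,\mathbf 1[P_{ij}=Q_{kl}].$$

Two colors are reserved as *blanks*. One is used only in $P$ and the other only in $Q$, so a blank never matches. Instances can be padded with blanks and zeros.

We use the following case of Khovanskii's theorem (Khovanskii, 1991; Gabrielov & Vorobjov, 2004). Let $f_1,\dots,f_r$ be analytic on an open interval, with $f_s'=P_s(x,f_1,\dots,f_s)$ for polynomials $P_s$ of degree at most $\alpha$. Such a list is called a *Pfaffian chain*. A polynomial of degree $\beta\ge1$ in $x,f_1,\dots,f_r$ then either vanishes identically on the interval or has at most $C(r,\alpha)\beta^{r+1}$ zeros there.

#### Necessary intermediate results

*Proof of Proposition 2* We subdivide at the zeros of high derivatives, following Bombieri and Pila (1989). Fix $y$ and write $f=\mathcal L(\cdot,y)$. All constants depend only on the program.

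Consider an open interval on which the program follows one path up to a given instruction. The values computed so far are polynomials of bounded degree in $x$ and a Pfaffian chain of bounded length and degree. Indeed, $z=e^u$ satisfies $z'=u'z$, $z=1/u$ satisfies $z'=-u'z^2$, and $z=\log u$ satisfies $z'=u'\cdot(1/u)$.

The next tested value therefore vanishes identically or has $O(1)$ zeros. By induction, $[0,1]$ splits into $O(1)$ points and open intervals, on each of which the program follows a single path.

On such an interval, $f^{(n)}$ and $f^{(n+1)}$ are polynomials of degree $O(n)$ in $x$ and the same chain. Cutting at their isolated zeros gives $\mathrm{poly}(n)$ open intervals $I$ on which $|f^{(n)}|$ is monotone.

Let $x\in I$ be at distance at least $\rho$ from both ends, and let $\rho'<\rho$. On one side of $x$ we have $|f^{(n)}|\ge|f^{(n)}(x)|$. On that side, the $n$-th finite difference with step $\rho'/n$ has absolute value at least $(\rho'/n)^n|f^{(n)}(x)|$, by the mean value theorem. It is also at most $2^n$, since $|f|\le1$. Letting $\rho'\to\rho$ gives

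$$|f^{(n)}(x)|\le(2n/\rho)^n\le n!\,(2e/\rho)^n.$$

Take a subinterval of length at most $\rho/12$ that stays at distance at least $\rho$ from the ends of $I$. There, a Taylor polynomial of degree $n-1$ has error at most $(2e/12)^n\le2^{-n}$.

With $\rho=2^{-1},\dots,2^{-n}$, we cover $I$ by $O(n)$ such subintervals, except for the points at distance less than $2^{-n}$ from its ends. These include $O(1)$ grid points. We make them, and the cut points, into singleton pieces. □

**Lemma 1** *Let $\mathcal L$ be tame, fix $n$, and put $q=q(6n)$. There is an integer $K$ with*

$$\frac{\mathrm{rk}(n)/q-1}{4q}\le K\le2^n$$

*and, for each $c\in\{1,\dots,K\}$, points $y_c,x_{c0},\dots,x_{cq}\in\mathbb D_n$ and real weights with $\sum_t|w_{ct}|\le2^n$, such that*

$$\Big|\sum_{t=0}^qw_{ct}\,\mathcal L(x_{ct},y_{c'})-\mathbf 1[c=c']\Big|\le2^{-5n}\quad\text{for all }c,c'. \tag{5}$$

*Proof* Call an interval of $\mathbb D_n$ *flat* if, for every $y\in\mathbb D_n$, the function $\mathcal L(\cdot,y)$ is within $2^{-n}$ on that interval of a polynomial of degree less than $q$. Singletons are flat. Going from left to right, split $\mathbb D_n$ into $R$ flat intervals, each as long as possible. The piecewise polynomials on this partition form a space of dimension at most $Rq$, so $\mathrm{rk}(n)\le Rq$.

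Each interval but the last stops being flat when the next grid point is added. Keeping every other extended interval gives $\lfloor R/2\rfloor\le2^n$ disjoint intervals $I_c$ that are not flat. Let $y_c$ witness this for $I_c$.

By linear programming duality, there are weights $w$ on $I_c$, with $\sum_x|w(x)|\le1$, that annihilate all polynomials of degree less than $q$ and satisfy

$$\lambda_c:=\sum_xw(x)\mathcal L(x,y_c)>2^{-n}.$$

Written in the positive and negative parts of $w$, this linear program has $q+1$ constraints. An optimal basic solution thus has at most $q+1$ nonzero weights.

Now apply tameness, at precision $6n$, to $y_{c'}$. The resulting partition has fewer than $q$ cuts, and each cut splits at most one interval $I_c$. Join $c\ne c'$ by an edge whenever $I_c$ is split by the partition of $y_{c'}$. This graph has average degree at most $2q-2$. By Turán's theorem, it has an independent set of size $K\ge\lfloor R/2\rfloor/(2q)$.

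For distinct $c,c'$ in this set, $\mathcal L(\cdot,y_{c'})$ is within $2^{-6n}$ of a single polynomial on $I_c$. The weights of $I_c$ annihilate that polynomial, so their sum against $\mathcal L(\cdot,y_{c'})$ is at most $2^{-6n}$ in absolute value. Dividing them by $\lambda_c$ gives (5). □

**Lemma 2** *The number of four-term progressions in $\mathcal S\subseteq\{0,\dots,M^2-1\}$ is the sum of fewer than $3M$ values of $\mathrm{Eq}$, each of size $7M$ with $M+2$ colors. Every entry of these instances depends on at most one bit of $\mathcal S$.*

*Proof* Every four-term progression of integers can be written in exactly one way as

$$y_0=2Ml-j,\quad y_1=z+Ml,\quad y_2=2z+j,\quad y_3=3z+2j-Ml,$$

with integers $l,z$ and $0\le j<2M$. Indeed, the common difference is $z+j-Ml$, the term $y_0$ determines $(j,l)$, and $y_1$ then determines $z$.

If the terms lie in $\mathcal S$, then $0\le l\le M$ and $-M^2\le z<M^2$. So $z$ is uniquely $c+M(c+e)$ with $0\le c<M$ and $-2M<e<M$.

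Fix $e$, and put $i=3c+2j\in[0,7M)$ and $k=3c-l\in[-M,3M)$. Then $y_3=i+M(k+3e)$. Each of the pairs $(i,j)$ and $(k,l)$ determines at most one admissible $c$, and hence $z$. Define:

- $P_{ij}=c$ if $i=3c+2j$ and $2z+j\in\mathcal S$, and blank otherwise;
- $Q_{kl}=c$ if $k=3c-l$ and $z+Ml\in\mathcal S$, and blank otherwise;
- $U_{ik}=\mathbf 1[i+M(k+3e)\in\mathcal S]$ and $V_{jl}=\mathbf 1[2Ml-j\in\mathcal S]$.

The quadruples counted by $\mathrm{Eq}$ correspond exactly to the triples $(c,j,l)$ whose four terms lie in $\mathcal S$. Summing over $e$ proves the lemma. □

#### Proof of Theorem 1

*The cubic bound.* Apply tameness at precision $n+2$ to each entry $y$ of $B$, and let $q=q(n+2)$. Split each piece with fewer than $q$ grid points into singletons, on which constants suffice.

On any other piece, the approximating polynomial is bounded by 2 at $q$ grid points. By Lagrange interpolation, its coefficients are at most $2^{O(nq)}$. They can be rounded to $\mathrm{poly}(n)$ bits with a further error of $2^{-n-2}$.

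Taking differences of consecutive pieces gives the form (2), with $J,D\le\mathrm{poly}(n)$. The thresholds and coefficients serve as the encoding of $y$.

A circuit performs lines 3–5 of Algorithm 1 as follows. For each $(j,k)$, sort the $N$ values $A_{ij}$ together with the $JN$ thresholds $\theta_s(B_{kl})$, putting values first in case of ties. Accumulate the numbers $A_{ij}^rT_{ik}$ along this order, then sort back. With sorting networks (Batcher, 1968), this takes $N\,\mathrm{poly}(n)$ gates for each $(j,k)$. The total size is $N^3\mathrm{poly}(n)$. As $T$ has mass at most 1, the error is at most $2^{-n}$.

*Case (i).* Here $\Lambda_{jl}=\sum_if(A_{ij})(T\mathbf 1)_i+\sum_kg(B_{kl})(T^{\mathrm T}\mathbf 1)_k$, and there are $N^2$ outputs.

*Case (ii).* Take a matrix of rank $\mathrm{rk}(n+2)$ that approximates the loss within $2^{-n-2}$. Among its rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. The matrix is thus $\sum_rf_r(x)g_r(y)$, with $|f_r|\le1$ and $|g_r|\le2$.

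After rounding these factors to $\mathrm{poly}(n)$ bits, $\Lambda$ is within $2^{-n}$ of $\sum_rf_r(A)^{\mathrm T}Tg_r(B)$. Splitting the entries into bits reduces this to $\mathrm{poly}(n)$ products of $0/1$ matrices. Hence $\kappa(\mathcal L)\le\omega$.

Conversely, as $\mathcal L$ is not additive, there are dyadic $x_0,x_1,y_0,y_1$ with

$$\mathcal L(x_s,y_t)=c_0+c_1s+c_2t+c_3st\quad(s,t\in\{0,1\}),\qquad c_3\ne0.$$

Given $0/1$ matrices $U,V$ whose size $N$ is a power of two, take $A_{ij}=x_{U_{ij}}$, $B_{kl}=y_{V_{kl}}$ and $T=I/N$. Then $N\Lambda$ equals $c_3U^{\mathrm T}V$ plus terms determined by column sums. A precision of $O(\log N)$ bits recovers $U^{\mathrm T}V$. Hence $\kappa(\mathcal L)\ge\omega$.

*Case (iii).* Fix $\kappa'$ with $\max(\kappa(\mathcal L),\omega)<\kappa'<3$. Since $\mathrm{rk}(n)$ is not polynomially bounded, Lemma 1 gives a sequence of values of $n$ along which $K\to\infty$ and $n=K^{o(1)}$. Let $N$ be the largest power of two not exceeding $K$, and put $M=\lfloor N/7\rfloor$.

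Take one instance of Lemma 2, pad it to size $N$, and identify its colors with elements of $\{1,\dots,K\}$. Since $N\le2^n$, inequality (5) shows that $\mathrm{Eq}$ is within $2^{-n}$ of

$$\sum_{t=0}^q\sum_{j,l}V_{jl}\sum_{i,k}w_{P_{ij}t}\,\mathcal L(A^t_{ij},B_{kl})\,U_{ik},\qquad A^t_{ij}=x_{P_{ij}t},\quad B_{kl}=y_{Q_{kl}}.$$

Round the weights to $7n$ fractional bits, which changes this sum by $o(1)$. Expand their positive and negative parts in binary. This leaves $O(nq)$ sums in which the weights form a $0/1$ matrix $Z$. With $T=U/N^2$ and $\circ$ the entrywise product,

$$\sum_{i,k}Z_{ij}\mathcal L(A^t_{ij},B_{kl})T_{ik}=\Lambda(Z\circ A^t,B,T)_{jl}-\sum_{i,k}(1-Z_{ij})\,T_{ik}\,\mathcal L(0,B_{kl}).$$

The first term is a cost update and the second consists of two matrix products. Compute both within $2^{-10n}$. The total error this causes is $O(nq\,2^nN^42^{-10n})=o(1)$, so rounding gives $\mathrm{Eq}$ exactly.

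Each input encoding depends on at most one bit of $\mathcal S$, so its two possible values can be wired into the circuit. One instance thus costs $N^{\kappa'}\mathrm{poly}(n)=N^{\kappa'+o(1)}$ gates. For $m=M^2$, all the instances together cost $m^{(1+\kappa')/2+o(1)}$ gates, and $(1+\kappa')/2<2$. □

### A.2: The usual non-smooth losses

We need one more reduction.

**Lemma 3** *Counting 4-cliques in a 3-uniform hypergraph on $v$ vertices reduces to one instance of $\mathrm{Eq}$ of size $O(v^{3/2})$ with $O(v^2)$ colors.*

*Proof* After padding, identify the vertices with pairs $z=(z',z'')\in\mathbb Z_u^2$, where $u=\lceil\sqrt v\rceil$. Put $e(z_1,z_2)=(z_1',\,z_1''+z_2',\,z_2'')$. The map $(z_1,z_2,z_3)\mapsto(e(z_1,z_2),e(z_2,z_3))$ is a bijection of $\mathbb Z_u^6$.

Encode a quadruple of vertices by

$$j=e(z_1,z_2),\quad i=e(z_2,z_3),\quad k=e(z_3,z_4),\quad l=e(z_4,z_1).$$

Each of the pairs $(j,i)$, $(i,k)$, $(k,l)$ and $(l,j)$ decodes to a triple of vertices. Let $U_{ik}$ and $V_{jl}$ indicate whether their triples are hyperedges. Let $P_{ij}$ and $Q_{kl}$ be the pair $(z_1,z_3)$ read from their own triple if that triple is a hyperedge, and blank otherwise.

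If $P_{ij}=Q_{kl}$, the two triples merge into a quadruple whose encoding is $(i,j,k,l)$. So $\mathrm{Eq}$ counts the ordered 4-cliques. □

*Proof of Theorem 2* By Lemmas 2 and 3, it suffices to compute $\mathrm{Eq}$ for instances of size $\nu$, a large power of two, with $O(1)$ calls of size $N=4\nu$. After padding, we may assume that the colors are integers between 0 and $N^2$.

*A finite difference.* The function $\chi$ does not agree with a polynomial on $\mathbb Z$. Indeed, such a polynomial would satisfy $\chi(2t)=2^p\chi(t)$, so it would be zero or a monomial of degree $p$, and would then agree with $\chi$ everywhere.

Let $q=\lceil p\rceil+1$. Some $q$-th difference $\sum_sw_s\chi(s)$, over $q+1$ consecutive integers $s$, therefore has a value $\gamma\ne0$. Put $H=N^{-4}$ and $h=N^{-13}$. By (3),

$$\Delta:=\sum_sw_s\varphi(t_0+hs)=\gamma h^p+O(h^{p+1}).$$

Fix a dyadic $\beta>0$ such that $t_0+2\beta<1$ and (3) holds for $|t|\le2\beta$. For $0<|t|\le2\beta$, we have $|\varphi^{(q)}(t_0+t)|=O(|t|^{p-q})$. Hence, for $H\le|t|\le3\beta/2$,

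$$\Big|\sum_sw_s\varphi(t_0+t+hs)\Big|=O(h^qH^{p-q})=O(h^pN^{-9}). \tag{6}$$

*The spaces.* Each space has four blocks of $\nu$ points. In the first space, color the unordered pairs between blocks 1 and 2 according to $P$, and give all other pairs the blank of $P$. Do the same with $Q$ in the second space. Write $\tilde P,\tilde Q$ for these symmetric colorings. With zero diagonals, define

$$A^s_{ij}=t_0+\beta+H\tilde P_{ij}+hs,\qquad B_{kl}=\beta+H\tilde Q_{kl}.$$

In each matrix, the squared off-diagonal entries are $\sigma^2(1+O(N^{-2}))$ for some constant $\sigma>0$. For a vector $x$ of sum zero, the quadratic form of the squared entries is thus $-\sigma^2\|x\|^2(1+O(1/N))\le0$. By the criterion of Schoenberg (1935), these are Euclidean distance matrices.

*The plan.* Let $W_0=\mathrm{diag}(U,V)$, let $\overline W_0$ be its entrywise complement, and set

$$W=\begin{pmatrix}W_0&\overline W_0\\ \overline W_0&W_0\end{pmatrix},\qquad T=\frac{2W}{N^2}.$$

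Every row and column of $W$ sums to $N/2$, so $T$ has uniform marginals.

*The count.* Let $\mathcal E_s$ be the objective for $(A^s,B)$, and consider

$$F=\frac{N^4}{8}\sum_sw_s\mathcal E_s(T)=\frac12\sum_{i,j,k,l}W_{ik}W_{jl}\sum_sw_s\varphi(A^s_{ij}-B_{kl}).$$

The terms with $i=j$ vanish, because $\sum_sw_s=0$. The terms with $i\ne j$ and $k=l$, and those with different colors, are bounded by (6). In the remaining terms the colors match and the inner sum is $\Delta$.

As $W_0$ is block diagonal, the matching terms with $W_{ik}W_{jl}=1$ are those counted by $\mathrm{Eq}$, each in two orientations. Therefore

$$F=\Delta\,\big(\mathrm{Eq}+O(N^{-5})\big).$$

An error of $N^{-13p-9}=h^pN^{-9}$ in each $\mathcal E_s(T)$ preserves this estimate. Running the same procedure on an instance with $\mathrm{Eq}=1$ gives $\Delta$ with relative error $O(N^{-5})$. Since $\mathrm{Eq}\le N^4$, rounding the ratio of the two results gives $\mathrm{Eq}$. □

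### A.3: A convex loss with quartic cost

*Proof of Proposition 3* For $d\ge1$, identify vectors $u,v\in\{0,1\}^d$ with integers in $[0,2^d)$, and put

$$x_{du}=2^{-d}+2^{-2d}(u+1),\qquad y_{dv}=2^{-3d}(v+\tfrac12),\qquad h_d=2^{-3d-1}.$$

The intervals of radius $h_d$ around the points $x_{du}-y_{dv}$ tile $[2^{-d},2^{-d+1}]$. With $\zeta(t)=\max(1-t^2,0)^3$, define

$$\varphi(t)=\frac{t^2}2+\frac12\sum_{d\ge1}\ \sum_{u\perp v}h_d^3\,\zeta\Big(\frac{|t|-x_{du}+y_{dv}}{h_d}\Big).$$

At most one bump is nonzero at any $t$, and it can be read from the binary digits of $t$. So $\varphi$ is computable exactly in polynomial time at dyadic points. Since $|\zeta''|\le6$, $h_d\le1/16$ and $h_d\to0$, the function $\varphi$ is $C^2$ and convex. It maps $[-1,1]$ into $[0,1]$.

Take two lists of $N^2$ vectors, with $N$ a power of two. Fill $A$ with the numbers $x_{du}$ of the first list and $B$ with the numbers $y_{dv}$ of the second. For the plan $T$ with all entries $N^{-2}$,

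$$2N^4\mathcal E(T)=\sum_{i,j,k,l}(A_{ij}-B_{kl})^2+h_d^3\cdot\#\{\text{orthogonal pairs}\}.$$

The first sum takes $O(N^2)$ operations. A cost update with $n=O(d+\log N)$ therefore counts the orthogonal pairs. Time $N^{4-\delta}\mathrm{poly}(n)$, with $0<\delta\le2$, would solve the orthogonal vectors problem on $m=N^2$ vectors in time $m^{2-\delta/2}\mathrm{poly}(d,\log m)$, which contradicts SETH. □

## References

Batcher, K. E. (1968). Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*.

Bombieri, E., & Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Mathematical Journal, 59*(2), 337–357.

Dudek, B., Fischer, N., Gokaj, G., Jin, C., Künnemann, M., Mao, X., & Redžić, M. (2026). Classifying identities: Subcubic distributivity checking and hardness from arithmetic progression detection. arXiv preprint.

Gabrielov, A., & Vorobjov, N. (2004). Complexity of computations with Pfaffian and Noetherian functions. In *Normal forms, bifurcations and finiteness problems in differential equations*. Kluwer.

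Greengard, L., & Rokhlin, V. (1987). A fast algorithm for particle simulations. *Journal of Computational Physics, 73*(2), 325–348.

Houry, G., Feydy, J., & Vialard, F.-X. (2026). Gromov-Wasserstein at scale, beyond squared norms. arXiv:2602.06658.

Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM, 53*(3), 307–323.

Kerdoncuff, T., Emonet, R., & Sebban, M. (2021). Sampled Gromov Wasserstein. *Machine Learning, 110*, 2151–2186.

Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.

Labib, K., Uznański, P., & Wolleb-Graf, D. (2019). Hamming distance completeness. In *Symposium on Combinatorial Pattern Matching*.

Li, M., Yu, J., Xu, H., & Meng, C. (2023). Efficient approximation of Gromov-Wasserstein distance using importance sparsification. *Journal of Computational and Graphical Statistics, 32*(4).

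Lincoln, A., Vassilevska Williams, V., & Williams, R. (2018). Tight hardness for shortest cycles and paths in sparse graphs. In *Symposium on Discrete Algorithms*.

Matoušek, J. (1991). Computing dominances in $E^n$. *Information Processing Letters, 38*(5), 277–278.

Mémoli, F. (2011). Gromov-Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics, 11*(4), 417–487.

Pettie, S., & Wang, D. (2025). Sketching, moment estimation, and the Lévy-Khintchine representation theorem. In *Innovations in Theoretical Computer Science*.

Peyré, G., Cuturi, M., & Solomon, J. (2016). Gromov-Wasserstein averaging of kernel and distance matrices. In *International Conference on Machine Learning*.

Scetbon, M., Peyré, G., & Cuturi, M. (2022). Linear-time Gromov Wasserstein distances using low rank couplings and costs. In *International Conference on Machine Learning*.

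Schoenberg, I. J. (1935). Remarks to Maurice Fréchet's article. *Annals of Mathematics, 36*(3), 724–732.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science, 348*(2–3), 357–365.
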